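# Anomalous Powers in the Large Deviations of the Robbins-Monro Process

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction

Let $X_n$, $n\ge1$, be a real Markov process satisfying

$$X_{n+1}=X_n-\frac an\,Y_n,\qquad Y_n=\mu(X_n)+Z_n. \tag{1.1}$$

Here $a>0$ is the gain. Given the past, the error $Z_n$ has a distribution which depends only on $X_n$, with mean zero and variance $\sigma^2(X_n)$. This is the Robbins-Monro process (RMP) of [15] for locating the root of $\mu$, which we place at $0$. Let $\beta=\mu'(0)$. If $a\beta>\frac12$, then under standard conditions $\sqrt n\,X_n$ is asymptotically normal with variance $\alpha=a^2\sigma^2(0)/(2a\beta-1)$ (see [5]). The variance is least at the *efficient gain* $a=1/\beta$. Our subject is $Pr(X_{n+1}\ge y)$ for a fixed level $y>0$.

Woodroofe [18] gave exponential upper bounds for such probabilities, and asked whether their logarithms, divided by $n$, must converge. Upper bounds in several dimensions, with the exact exponent in the linear case, are in [2]. Large deviations of the path over a bounded interval of logarithmic time are studied in [14], [8] and [11]. Franchini [10] found the exponent for nonlinear urns. Jack and Harris [12] explained that in walks with strong memory even a small deviation may arise from a long initial excursion. These works concern the logarithm of the probability. For a sample mean the probability itself is known: in the non-lattice case it is asymptotic to $C(y)n^{-1/2}e^{-nI(y)}$ [1].

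We will determine the probability itself for smooth RMPs, and will find that the factor $n^{-1/2}$ is often wrong. For example, let the errors be i.i.d. normal and let $X_1$ be bounded. Let $\mu$ have the sign of $x$ and bounded derivatives of all positive orders, with $\beta>0$, $\mu''>0$ on $[0,\infty)$, and $a\mu'>1$ for large $|x|$. Then, for every $y>0$,

$$Pr(X_{n+1}\ge y)\sim C(y)\,e^{-nI(y)}\times\begin{cases}n^{-1/2}, & a\beta>1,\\ (n\log n)^{-1/2}, & a\beta=1,\\ n^{-\theta}, & a\beta<1,\end{cases} \tag{1.2}$$

where

$$\theta=\tfrac14\Big(1+\sqrt{1+4a^2\mu(x^*)\mu''(x^*)}\Big),\qquad a\mu'(x^*)=1,\quad x^*>0.$$

In the last case the power is determined at a fixed point $x^*$ away from the root, however small $y$ may be. This happens even for $\frac12<a\beta<1$, when $\sqrt n\,X_n$ is asymptotically normal.

All three cases come from one formula, Theorem 3.1. It requires a smooth $\mu$, smooth positive error densities with all exponential moments, and a sufficient restoring force at infinity. The errors may depend on the state, and $a\beta$ may be any positive number. The formula holds on certain intervals of levels, which we call open basins. For almost every admissible gain these contain all but finitely many levels (Theorem 3.2). Section 4 treats small levels and the efficient gain. For the example at the end of [18], we find that the upper tail carries the power $n^{-0.588\ldots}$. Section 5 shows that Woodroofe's question, under his own hypotheses, has a negative answer.

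## Section 2. Preliminaries

The following assumptions are in force through Section 4. The function $\mu$ is infinitely differentiable, each of $\mu',\mu'',\dots$ is bounded, and

$$x\mu(x)>0\quad(x\ne0),\qquad \beta=\mu'(0)>0. \tag{2.1}$$

Given $X_n=x$, the error has a positive density $f(z;x)$, infinitely differentiable in $(z,x)$. For all $i,j\ge0$ and $s>0$,

$$|\partial_z^i\partial_x^jf(z;x)|\le c_{ijs}e^{-s|z|},\qquad E\,e^{s|X_1|}<\infty. \tag{2.2}$$

Put $m=a\mu$, let $g(v;x)=a^{-1}f(-(v+m(x))/a;\,x)$ be the conditional density of $-aY_n$, and let

$$H(x,p)=\log\int e^{pv}g(v;x)\,dv.$$

Our last assumptions concern only large $|x|$. For some $c_0$ and $x_0>0$,

$$|m(x)|\ge|x|-c_0,\qquad x\in\mathbb R, \tag{2.3}$$

$$H_x(x,p)+p\le0,\qquad x\ge x_0,\ p\ge0. \tag{2.4}$$

We say that the errors are *independent* if $f$ does not depend on $x$. In that case (2.3) and (2.4) hold whenever $a\mu'\ge1$ for large $|x|$. In general $H(x,p)=H^1(x,ap)$ with $H^1$ free of $a$, so both conditions persist when $a$ is increased.

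The letters $c$ and $C$ will denote positive constants which may change from line to line. Write $\tau=a^2\sigma^2(0)$. By Jensen's Inequality and Taylor's Theorem,

$$H(x,p)\ge-m(x)p,\qquad H(x,p)=-m(x)p+\tfrac12a^2\sigma^2(x)p^2+O(|p|^3). \tag{2.5}$$

The expansion holds for $|p|\le1$, uniformly in $x$, and may be differentiated.

Since $g>0$, the function $L(x,v)=\sup_p(pv-H(x,p))$ is finite and smooth, with $L_{vv}>0$. It is superlinear in $v$, locally uniformly in $x$. It is non-negative, and vanishes only for $v=-m(x)$. Let $\hat p(x)$ minimize $H(x,\cdot)$, so that $\hat p(x)$ has the sign of $x$. Put

$$\ell(x)=L(x,0)=-H(x,\hat p(x)),\qquad \gamma(x)=\frac{\ell'(x)}{a\hat p(x)}\quad(x>0).$$

Neither $\ell$ nor $\gamma$ depends on $a$. From $\ell'=-H_x(x,\hat p)$ we obtain $\gamma(0+)=\beta$, and $\gamma=\mu'$ if the errors are independent.

For $y\ge0$ define

$$I(y)=\inf\int_0^\infty e^{-t}L(x(t),-\dot x(t))\,dt, \tag{2.6}$$

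the infimum being over bounded, locally absolutely continuous paths with $x(0)=y$. Time runs backward here: $x(t)$ corresponds to $X_k$ with $k=ne^{-t}$. The Euler equations are

$$\dot x=-H_p(x,p),\qquad \dot p=p+H_x(x,p). \tag{2.7}$$

Since $\hat p+H_x(x,\hat p)=\hat p(1-a\gamma)$, their equilibria with $x\ge0$ lie over $0$ and over the solutions of $a\gamma(x)=1$. Let $A=\{x\ge0:I(x)=\ell(x)\}$. The next two lemmas are of a kind familiar in discounted control (cf. [17]).

**Lemma 2.1.** *The function $I$ is locally Lipschitz, $I(0)=0$, and $0<I\le\ell$ on $(0,\infty)$. Wherever $I$ is differentiable, $I+H(x,I')\le0$. Each $y\ge0$ has an optimal path. Along any optimal path, $x$ and $p=L_v(x,-\dot x)$ solve (2.7), and $I(x)=-H(x,p)$. For $t>0$ the optimal path from $x(t)$ is unique. Either the path is constant, or $\dot x(t)\neq0$ and $x(t)\notin A$ for all $t>0$. In both cases $(x,p)$ converges to an equilibrium lying over a point of $A$.*

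*Proof.* Constant paths give $I\le\ell$. Prefixing a segment of unit speed to a path gives the Lipschitz property. Prefixing a short segment of velocity $-v$ gives $I+vI'\le L(x,v)$ for all $v$, which is the differential inequality.

Let $R\ge\max(y,x_0)$ and $P=\hat p(R)$. By (2.4),

$$L(x,-\dot x)\ge-P\dot x-H(x,P)\ge\ell(R)+P(x-R-\dot x),\qquad x\ge R.$$

The integral of $e^{-t}(x-R-\dot x)$ over an excursion above $R$ is zero. Hence truncating a path at $R$ does not increase its cost. Nor does truncating it at $0$. Tonelli's Theorem [4] and a diagonal argument now provide an optimal path. A path of cost zero solves $\dot x=m(x)$ and is unbounded unless $y=0$. Thus $I(y)>0$ for $y>0$, and optimal paths never become negative.

Along an optimal path $e^{-t}L=-\frac d{dt}(e^{-t}I(x))$, so $L\le C(1+|\dot x|)$. Therefore $\dot x$ is bounded, and the path is a smooth solution of (2.7). Integrating the identity $\frac d{dt}(e^{-t}H)=e^{-t}L$ gives $I=-H$. If the path is continued after a time $t>0$ by any optimal path from $x(t)$, the result is optimal and so solves (2.7). This proves uniqueness.

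Suppose that $\dot x(t)=0$ for some $t>0$ on a non-constant path. Then $\ddot x(t)=-H_{pp}\dot p\ne0$. The path would cross nearby points in both directions, contrary to uniqueness. So $H_p\ne0$ and $I=-H<\ell$ for $t>0$. Finally, $x$ is monotone and bounded, and $\ddot x$ is bounded. Hence $x\to x^*$, $\dot x\to0$, $p\to\hat p(x^*)$, and $I(x^*)=\ell(x^*)$. ∎

We call the limit $x^*$ of a non-constant optimal path a *source*. Its *basin* is the interval consisting of $x^*$ and all points $x(t)$, $t>0$, of optimal paths which tend to $x^*$. We call a basin *open* if it is open in $[0,\infty)$. This means that $x^*=0$, or that $x^*$ is approached from both sides.

Let $(x_1,x_2)$ be a component of $(0,\infty)\setminus A$. By the lemma there is an $\bar x\in[x_1,x_2]$ such that

$$(x_1,\bar x)\text{ lies in the basin of }x_1,\qquad(\bar x,x_2)\text{ lies in the basin of }x_2. \tag{2.8}$$

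Indeed, take the supremum of $x_1$ and of the points of the component which have a decreasing optimal path. One of the two intervals may be empty, and $\bar x=\infty$ if $x_2=\infty$.

**Lemma 2.2.** *Let $B$ be a basin with source $x^*$. On an open interval of $\mathbb R$ containing $B$ there is a $C^5$ solution $J_0$ of $J_0+H(x,J_0')=0$ which equals $I$ on $B$. Put $b=H_p(x,J_0')$. The optimal path $\phi_t(y)$ from $y\in B$ solves $\dot\phi=-b(\phi)$, and $p=J_0'(\phi)$ along it. Moreover, $\lambda=b'(x^*)\ge0$. If $x^*=0$, then $\lambda=a\beta-1$ and $J_0''(0)=1/\alpha$. If $x^*>0$, then*

$$\lambda(1+\lambda)=a\,\hat p(x^*)\,H_{pp}(x^*,\hat p(x^*))\,\gamma'(x^*). \tag{2.9}$$

*Proof.* The linearization of (2.7) at the equilibrium has trace $1$. A non-constant orbit tends to the equilibrium, so the eigenvalues cannot both have positive real part. They are therefore $-\lambda$ and $1+\lambda$ with $\lambda\ge0$.

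By the center-stable manifold theorem ([13], [16]), there is a locally invariant $C^4$ curve, tangent to the eigenvector of $-\lambda$, which contains every forward orbit staying close enough to the equilibrium. That eigenvector is not vertical, because $H_{pp}>0$. So the curve is a graph $p=P(x)$ near $x^*$, and the optimal paths extend this graph over $B$. Invariance means that $P+H_x=-P'H_p$. Hence $J_0=-H(x,P(x))$ satisfies $J_0'=P$. Tangency gives $b'(x^*)=\lambda$.

At $0$ the eigenvalues are $a\beta$ and $1-a\beta$, and $b'(0)=-a\beta+\tau J_0''(0)$. At $x^*>0$, the relation $\hat p'=-H_{px}/H_{pp}$ shows that the determinant is $H_{pp}\,[\hat p(1-a\gamma)]'$. This gives (2.9). ∎

We will call a Lipschitz function $S$ a *subsolution* if $S+H(x,S')\le0$ almost everywhere.

**Lemma 2.3.** *Let $a\beta>\frac12$ and $0<h<1/(2\alpha)$. There is a piecewise smooth subsolution $S$ on $\mathbb R$ which equals $hx^2$ near $0$ and is affine near each of $\pm\infty$. Moreover, $I\ge S$ on $[0,\infty)$.*

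*Proof.* We construct $S$ for $x\ge0$, the other side being similar. The inequality $1-ja\beta+\frac12j^2\tau h<0$ holds for $j=2$, and hence for some $j=s\in(1,2)$. Put $S=h\min(x^2,\eta^{2-s}x^s)$ on $[0,x_1]$, where $0<\eta<x_1$. There $S\le hx^2$ and $S'=jS/x$ with $j\in\{2,s\}$. By (2.5),

$$S+H(x,S')\le S\,\big(1-ja\beta+\tfrac12j^2\tau h+Cx\big)\le0$$

if $x_1$ is small, independently of $\eta$.

Fix $x_2>\max(x_1,c_0)$. Let $S_1(x_1)=1$ and $S_1'=2S_1/m$ on $[x_1,x_2]$. Continue $S_1$ affinely, with a slope so large that $mS_1'-S_1\ge1$ on all of $[x_1,\infty)$; this is possible by (2.3). Put $S=\varepsilon S_1$ on $[x_1,\infty)$, where $\varepsilon=h\eta^{2-s}x_1^s$. Then $S+H(x,S')\le-\varepsilon+C\varepsilon^2\le0$ for small $\eta$.

Along any bounded path, $-\frac d{dt}(e^{-t}S(x))=e^{-t}(S-S'\dot x)\le e^{-t}L(x,-\dot x)$ almost everywhere, with one-sided derivatives at the corners of $S$. Integration gives $S\le I$. ∎

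## Section 3. Large Deviations

Let $B$ be a basin. For $x,y\in B$ define

$$W(x)=-H_{px}-\tfrac12I''(x)\,(H_{pp}-H_p^2),\qquad \Phi(y,T)=\int_0^TW(\phi_t(y))\,dt,$$

the derivatives of $H$ being evaluated at $(x,I'(x))$. Since $b'=H_{px}+H_{pp}I''$, we also have

$$W=-\tfrac12(b'+H_{px})+\tfrac12I''b^2. \tag{3.1}$$

In particular, $W(0)=\frac12$ when $0$ is the source. Let $\rho_n$ denote the density of $X_n$, $n\ge2$.

**Theorem 3.1.** *Let (2.1)-(2.4) hold, and let $B$ be an open basin with source $x^*$. There is a constant $C_B\in(0,\infty)$ such that, as $n\to\infty$,*

$$\rho_{n+1}(y)\sim C_B\exp\{-nI(y)+\Phi(y,\log n)\} \tag{3.2}$$

*uniformly on compact subsets of $B$. For every positive $y\in B$,*

$$Pr(X_{n+1}\ge y)\sim\frac{C_B}{nI'(y)}\exp\{-nI(y)+\Phi(y,\log n)\}. \tag{3.3}$$

*If $x^*=0$, then $C_B=(2\pi\alpha)^{-1/2}$.*

We postpone the proof in order to show how much the theorem covers. If $\lambda>0$, then $\phi_t(y)\to x^*$ exponentially fast, so $\Phi(y,T)-TW(x^*)$ converges. By (3.1), relation (3.3) becomes

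$$Pr(X_{n+1}\ge y)\sim C(y)\,n^{-\theta}e^{-nI(y)},\qquad\theta=1+\tfrac12\big(\lambda+H_{px}(x^*,\hat p(x^*))\big), \tag{3.4}$$

with $0<C(y)<\infty$. If $x^*=0$, then $\theta=\frac12$. If $x^*>0$ and the errors are independent, then $H_{px}=-a\mu'(x^*)=-1$, so $\theta=\frac12(1+\lambda)$.

**Theorem 3.2.** *Let (2.1)-(2.4) hold for the gain $a_0$. For almost every $a\ge a_0$ there are finitely many basins, each is open and has $\lambda>0$, and together they contain all but finitely many $y>0$. Thus (3.4) holds at all but finitely many levels. If, in addition, the errors are independent and $a\beta<1$, then $\theta>\frac12$ in every basin.*

*Proof.* By Sard's Theorem we may suppose that $1/a$ is a regular value of $\gamma$ and differs from $\beta$. The solutions of $a\gamma=1$ then have no finite limit point. There are none beyond $x_0$, since $a\gamma\ge1$ there by (2.4). So $A$ is finite, and by (2.8) only finitely many levels lie in no basin. By Lemma 2.2 every source has $\lambda>0$, every positive source has $\gamma'>0$, and $0$ can be a source only if $a\beta>1$. It remains to show that only countably many of these gains have a basin which is not open. The argument is a form of the principle of rotated vector fields [7].

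If some basin is not open, (2.8) gives a component $(x_1,x_2)$ of $(0,\infty)\setminus A$ which lies in a single basin and has two sources as its ends. On it $I$ is smooth, $I<\ell$, and $H_p(x,I')$ has a constant sign. Record that sign, the component of $\{\gamma'>0\}$ containing $x_2$, and either the component containing $x_1$ or the fact that $x_1=0$. There are countably many possible records. We claim that two gains $a<\tilde a$ cannot share one.

Suppose that they do. If $x_1>0$, then $x_1$ and $x_2$ lie in different components of $\{\gamma'>0\}$, since $\gamma$ equals $1/a$ at both. It follows that either $\tilde x_1<x_1<\tilde x_2<x_2$ or $\tilde x_1=x_1=0<\tilde x_2<x_2$.

Let $\Delta=I-\tilde I$. Then $\Delta(\tilde x_2)=I(\tilde x_2)-\ell(\tilde x_2)<0$. Also $\Delta>0$ just to the right of $x_1$. In the first case this is because $\Delta(x_1)=\ell(x_1)-\tilde I(x_1)>0$. In the second it is because $\alpha$ increases strictly with $a$ for $a\beta>1$.

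At the first zero of $\Delta$ in $(x_1,\tilde x_2)$ we have

$$H^1(x,aI')=H^1(x,\tilde a\tilde I')<0.$$

The two arguments lie on the same side of the minimum of $H^1(x,\cdot)$. Hence $aI'=\tilde a\tilde I'>0$, and so $\Delta'>0$. This is impossible at a first zero. ∎

We turn to the proof of Theorem 3.1. We will divide $\rho_n$ by a global version of the right side of (3.2) and study the quotient by running the process backward. Time reversal is used in a similar way for small-noise diffusions in [6]. Here the backward process must be controlled down to times of order one, where the noise is no longer small. This is done with a strict subsolution, a device borrowed from weak KAM theory [9].

Fix $\Gamma=[y_1,y_2]\subset B$, with $y_1<x^*<y_2$ or $y_1=x^*=0<y_2$. Let $d=d(x)$ be the distance from $x$ to $\Gamma$.

**Lemma 3.1.** *There is a $J\in C^3(\mathbb R)$, equal to $I$ on $\Gamma$ and affine near each of $\pm\infty$, for which $D=-J-H(x,J')$ satisfies $D\ge c\min(d^4,1)$. On each compact set, $D\le Cd^3$ and $|D'|\le CD^{2/3}$.*

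*Proof.* For $d\le d_0$ put $\psi=\eta d^4/d_0^2$ and $J_1=J_0-\psi$. Then

$$D_1=-J_1-H(x,J_1')=\psi+\psi'\int_0^1H_p(x,J_0'-u\psi')\,du.$$

Since $\psi'^2\le16\eta\psi$, we may fix $\eta>0$ so that $D_1\ge\frac34\psi+b\psi'$ for all small $d_0$. Beside an end of $\Gamma$ other than $x^*$, we have $b\psi'\ge cd^3$ and $D_1'=O(d^2)$. To the left of $x^*=0$, we have $b=\lambda x+O(x^2)$ with $\lambda\ge0$. There $b\psi'\ge-Cd\psi$, with $C$ free of $d_0$, and $D_1'=O(d^3)$. So for small $d_0$, $D_1$ has all the required properties on $\{d\le d_0\}$.

Next we build a subsolution $S$ on $\mathbb R$. Let $S=I$ on $[0,R]$, where $R>\max(x_0,y_2+1)$ is a point at which $I$ is differentiable. Since $H(R,I'(R))<0$, (2.5) gives $I'(R)>0$. By (2.4), the tangent line at $R$ therefore continues $S$ as a subsolution on $[R,\infty)$. On $(-\infty,0]$ let $S=0$ if $x^*>0$. If $x^*=0$, use there the function of Lemma 2.3, with $h>1/(2\alpha)-\eta$.

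For small $d_0$ we then have $S>J_0-\eta d_0^2=J_1$ at both points where $d=d_0$. Choose $\varepsilon>0$ so that $S-\varepsilon>J_1$ at these points. Put

$$J_2=\max(J_1,S-\varepsilon)\quad(d\le d_0),\qquad J_2=S-\varepsilon\quad(d>d_0).$$

This function is Lipschitz and equals $J_1$ on a set $\{d\le4d_1\}$ with $d_1>0$. It satisfies $J_2+H(x,J_2')\le-c$ almost everywhere on $\{d\ge d_1\}$.

Convolve $J_2$ with a smooth symmetric probability density of small support. This changes nothing near $\pm\infty$. By Jensen's Inequality and the convexity of $H$ in $p$, it preserves the last inequality on $\{d\ge2d_1\}$, with a smaller $c$. On $\{2d_1\le d\le3d_1\}$ the convolution is as close to $J_1$ in $C^1$ as we wish. Joining it to $J_1$ there by a fixed partition of unity gives $J$. ∎

From now on $b=H_p(x,J')$, which agrees on $\Gamma$ with the earlier $b$. Put $\delta=1/10$.

On $\Gamma$ we have $\partial_y\phi_t=\exp(-\int_0^tb'(\phi_s)\,ds)$, and $b'(\phi_s)\to\lambda\ge0$ uniformly. So $\partial_y\phi_t$ and $\partial_y^2\phi_t$ grow more slowly than any exponential, and

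$$|\partial_y^i\partial_T^j\Phi(y,T)|\le Ce^{\delta T},\qquad 0\le i,j\le2. \tag{3.5}$$

Beyond each end of $\Gamma$, redefine $\Phi(\cdot,T)$ as its second order Taylor polynomial at that end, multiplied by a fixed smooth cutoff. Then (3.5) holds on $\mathbb R$.

We also choose a smooth $\chi$ of compact support with

$$b'+b\chi'\ge-\delta\quad\text{on }\Gamma. \tag{3.6}$$

It suffices that $\chi$ be a large multiple of $(x-x^*)^2$ on $\Gamma$, because $(x-x^*)b>0$ there for $x\ne x^*$. Fix $R$ so that $(-R,R)$ contains $\Gamma$ and the supports of $J''$, $\chi$ and $\Phi(\cdot,T)$.

Define $r_k$ by

$$\rho_k(x)=r_k(x)\exp\{-(k-1)J(x)+\Phi(x,\log k)\}.$$

Each $X_k$ has all exponential moments, and $\rho_{k+1}(y)=kE\,g(k(y-X_k);X_k)$. By (2.2), $\rho_k$ and $\rho_k'$ therefore decay faster than any exponential. So for each $k\ge2$ the function $r_k$ is positive and bounded, with a bounded continuous derivative.

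Writing $x=y-v/k$, we have the exact recursion

$$r_{k+1}(y)=\int r_k(x)\,q_k(y,v)\,dv,\qquad q_k(y,v)=g(v;x)\,e^{E_k}, \tag{3.7}$$

$$E_k=kJ(y)-(k-1)J(x)+\Phi(x,\log k)-\Phi(y,\log(k+1)).$$

Let $M_k(y)=\int q_k(y,v)\,dv$ and $q(y,v)=g(v;y)\exp\{J(y)+vJ'(y)\}$. Then $\bar q=e^{D}q$ is a probability density in $v$, with mean $b(y)$.

**Lemma 3.2.** *For large $k$, uniformly for $|y|\le R$,*

$$|q_k-q|+|\partial_yq_k-\partial_yq|\le Ck^{\delta-1}e^{-|v|}, \tag{3.8}$$

$$\log M_k=-D+O(dk^{\delta-1}+k^{2\delta-2}). \tag{3.9}$$

*For large $k$, uniformly for $|y|>R$,*

$$M_k\le1-c,\qquad\int e^{\chi(x)}q_k\,dv\le1-c,\qquad\int|\partial_yq_k|\,dv\le C. \tag{3.10}$$

*Proof.* Let $|y|\le R$. Then $|E_k|\le C(1+|v|)$, and $|v+m|\ge\frac12|v|-C$ between $x$ and $y$. Hence (2.2) absorbs all the polynomial and exponential factors in $v$ which arise below. Taylor's Theorem and (3.5) give

$$E_k=J+vJ'-k^{-1}\big(vJ'+\tfrac12v^2J''+v\Phi_y+\Phi_T\big)+O\big(k^{\delta-2}(1+|v|^3)\big),$$

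$$\partial_yE_k=J'+vJ''+O\big(k^{\delta-1}(1+v^2)\big),$$

where the functions on the right are evaluated at $y$ and $T=\log k$. Also, for every $s$,

$$g(v;x)=g(v;y)-k^{-1}v\,g_x(v;y)+O(k^{-2}e^{-s|v|}),$$

and $g_x(v;x)=g_x(v;y)+O(k^{-1}e^{-s|v|})$. These estimates yield (3.8). On integration they yield

$$M_k=e^{-D}\big[1+k^{-1}(W_J-b\Phi_y-\Phi_T)+O(k^{2\delta-2})\big],$$

where

$$W_J=-H_{px}-H_p(J'+H_x)-\tfrac12J''(H_{pp}+H_p^2).$$

On $\Gamma$ we have $J'+H_x=-H_pJ''$, so $W_J=W$. There also $b\Phi_y+\Phi_T=W$, by the definition of $\Phi$. Thus the coefficient of $k^{-1}$ vanishes on $\Gamma$. Its Lipschitz constant is $O(k^\delta)$, and (3.9) follows.

Now let $|y|>R$, and let $\xi$ solve $\xi-m(\xi)/k=y$. Then $\xi$ has the sign of $y$ and $|\xi|\ge|y|$. So $J$ is affine between $y$ and $\xi$, with slope $P$, say, and $\Phi$ and $\chi$ vanish near both points. Put $z=v+m(\xi)$, so that $x=\xi-z/k$. By (2.5),

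$$kJ(y)-(k-1)J(\xi)=J(\xi)-Pm(\xi)\le-D(\xi)\le0.$$

Expanding about $\xi$, we obtain

$$E_k\le C|z|,\qquad E_k=J(\xi)+Pv+O\big(k^{\delta-1}(1+z^2)\big),\qquad\partial_yE_k=O(1+|z|).$$

Moreover, $|v+m|\ge\frac12|z|$ between $x$ and $\xi$. It follows that $q_k(y,v)=q(\xi,v)+O(k^{\delta-1}e^{-|z|})$, and that $q_k$ and $\partial_yq_k$ are $O(e^{-|z|})$. Since $\chi(x)=O(|z|/k)$ and $D(\xi)\ge c$, we have (3.10). ∎

The backward process will fluctuate by amounts of order $k^{-1/2}$. The next lemma shows that $r_k$ is nearly constant on that scale.

**Lemma 3.3.** *For all large $k$ we have $M_k\le1+Ck^{-6/5}$, $r_k\le C$, and $|r_k'|\le Ck^{1/3}$ on $\mathbb R$.*

*Proof.* For any positive $c$ and $C$,

$$\sup_{d\ge0}\,(Cdk^{\delta-1}-cd^4)=O(k^{-6/5}). \tag{3.11}$$

With Lemmas 3.1 and 3.2 this proves the first assertion. The second follows from (3.7).

Let $N_k=\sup e^{-\chi}|r_k'|$, and differentiate (3.7). For $|y|>R$, (3.10) gives

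$$|r_{k+1}'(y)|\le(1-c)N_k+C. \tag{3.12}$$

For $|y|\le R$, put $F(y,v)=\int_v^\infty\partial_y\bar q(y,u)\,du$. Since $\bar q$ has mass one and mean $b$, we have $|F|\le Ce^{-|v|}$ and $\int F\,dv=b'$. Also $\partial_yq=-D'q-e^{-D}\partial_vF$. By (3.8) and an integration by parts,

$$r_{k+1}'(y)=\int r_k'(x)\,\big(q_k-k^{-1}e^{-D}F\big)\,dv+O(|D'|+k^{\delta-1}).$$

The negative part of the kernel in parentheses is at most $k^{-1}|F|\,1\{kq_k<|F|\}$. Its integral is $o(1/k)$ uniformly in $y$, because $q_k\to q>0$ uniformly on compact sets. Expanding $e^{\chi(x)-\chi(y)}$, we therefore find

$$\int e^{\chi(x)-\chi(y)}\,\big|q_k-k^{-1}e^{-D}F\big|\,dv=M_k-k^{-1}e^{-D}(b\chi'+b')+o(1/k).$$

By (3.6), $b\chi'+b'\ge-\delta-Cd$. By (3.9) and (3.11), the right side is then at most $1-cD+2\delta/k$ for large $k$. Thus

$$e^{-\chi(y)}|r_{k+1}'(y)|\le\Big(1-cD+\frac1{5k}\Big)N_k+CD^{2/3}+Ck^{\delta-1}. \tag{3.13}$$

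Suppose that $N_k\le Kk^{1/3}$ with $K\ge1$. We have $\sup_{D\ge0}(CD^{2/3}-cDk^{1/3})=O(k^{-2/3})$. So the right side of (3.13) is at most

$$Kk^{1/3}+(K/5+C_1)k^{-2/3},$$

where $C_1$ does not depend on $K$. This is at most $K(k+1)^{1/3}$ if $K\ge20C_1$. The same bound holds for the right side of (3.12) if $K$ is large. Induction completes the proof. ∎

*Proof of Theorem 3.1.* Let $k$ be large, let $k\le n\le2k$, and let $d(y)\le k^{-2/5}$. Define a backward chain by $U_n=y$ and $U_j=U_{j+1}-V_j/j$, where $V_j$ has conditional density $q_j(U_{j+1},\cdot)/M_j(U_{j+1})$. Iteration of (3.7) gives

$$r_n(y)=E\Big[r_k(U_k)\prod_{j=k}^{n-1}M_j(U_{j+1})\Big]. \tag{3.14}$$

While the chain is in $[-R,R]$, (3.8) shows that $V_j$ has conditional mean $b(U_{j+1})+O(k^{\delta-1})$ and bounded conditional variance. The martingale part of the chain, stopped on leaving that interval, has variance $O(1/k)$. Let $\phi$ now denote the flow of $-b$ near $\Gamma$. By Kolmogorov's Inequality and Gronwall's Lemma, the event

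$$|U_j-\phi_{\log(n/j)}(y)|\le\tfrac15k^{-2/5},\qquad k\le j\le n, \tag{3.15}$$

has probability $1-O(k^{-1/5})$.

On this event $d(U_j)=O(k^{-2/5})$. By (3.9) and the bound $D\le Cd^3$, the product in (3.14) is then $1+O(k^{-1/5})$. Off this event the integrand in (3.14) is bounded, by Lemma 3.3. The bound on $r_k'$ now gives

$$|r_n(y)-r_k(\phi_{\log(n/k)}(y))|\le Ck^{-1/15},\qquad y\in\Gamma. \tag{3.16}$$

The flow maps $\Gamma$ into itself. Summing over the blocks with ends $k,2k,4k,\dots,n$, we see that (3.16) holds for all $n\ge k$.

Taking $y=x^*$ shows that $r_n(x^*)$ converges to a finite limit $C_B$. Now let $n\to\infty$ and then $k\to\infty$ in (3.16). Since $r_k$ is continuous and $\phi_t\to x^*$ uniformly on $\Gamma$, we conclude that $r_n\to C_B$ uniformly on $\Gamma$.

To see that $C_B>0$, let $s_k>0$ be the minimum of $r_k$ on $|x-x^*|\le k^{-2/5}$. Take $n=2k$ and $|y-x^*|\le(2k)^{-2/5}$. Since $b'(x^*)\ge0$, on the event (3.15) we have

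$$|U_k-x^*|\le\big(2^{-2/5}+\tfrac15+o(1)\big)k^{-2/5}\le k^{-2/5}.$$

By (3.14), $s_{2k}\ge(1-Ck^{-1/5})s_k$. Iteration shows that $C_B>0$. Since $\Phi(y,\log(n+1))-\Phi(y,\log n)=O(1/n)$ on $\Gamma$, this proves (3.2).

Let $y\in\Gamma$ with $0<y<y_2$. By (2.5), $mJ'\ge J$. Hence $J'>0$ on $[y,\infty)$, and $J$ is ultimately affine with positive slope. By (3.2) and (3.5), the substitution $x=y+u/n$ shows that $\int_y^{y_2}\rho_{n+1}$ is asymptotic to the right side of (3.3). By Lemma 3.3,

$$\int_{y_2}^\infty\rho_{n+1}\le\exp\{-nI(y_2)+O(n^\delta)\},$$

which is negligible. This proves (3.3).

Finally, let $x^*=0$, so that $\Phi(0,T)=T/2$ and $J(x)\sim x^2/(2\alpha)$. Substitute $x=u/\sqrt n$ and use (3.5) and Lemma 3.3. For small fixed $\eta$ we obtain $Pr(|X_{n+1}|\le\eta)\to C_B\sqrt{2\pi\alpha}$. On the other hand, $X_n\to0$ with probability one. By Blum's Theorem [3], this holds whenever $\sigma^2$ is bounded and $\mu$ is continuous, has the sign of $x$, and grows at most linearly. Hence $C_B=(2\pi\alpha)^{-1/2}$. ∎

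## Section 4. Small Levels and the Efficient Gain

In this section we decide whether the root is the source of the small levels. At the efficient gain the answer depends on

$$\kappa=a^3\big(\mu''(0)\sigma^2(0)-\tfrac12\beta\,(\sigma^2)'(0)\big).$$

**Theorem 4.1.** *Let (2.1)-(2.4) hold.*

*(a) If $a\beta>1$, then $0$ is a source, and (3.4) holds with $\theta=\frac12$ for all positive $y$ in its basin.*

*(b) If $a\beta=1$ and $\kappa>0$, then $0$ is a source. For all positive $y$ in its basin,*

$$Pr(X_{n+1}\ge y)\sim\frac{C(y)\,e^{-nI(y)}}{\sqrt n\,(\log n)^{\nu}},\qquad\nu=\frac{\mu''(0)\sigma^2(0)}{2\mu''(0)\sigma^2(0)-\beta(\sigma^2)'(0)}, \tag{4.1}$$

*where $0<C(y)<\infty$. Moreover, as $n\to\infty$ and $y\downarrow0$ in any manner,*

$$\rho_{n+1}(y)\sim\Big(\frac n{2\pi\alpha}\Big)^{1/2}\Big(1+\frac{\kappa y\log n}\alpha\Big)^{-\nu}e^{-nI(y)}. \tag{4.2}$$

*(c) If $a\beta<1$, or if $a\beta=1$ and $\kappa<0$, then $0$ is not a source. There is instead a source $x^*>0$ whose basin contains $(0,x^*]$.*

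*Proof.* Consider a point $(x,p)$ of an optimal path, with $x>0$ small. Since $H(x,p)=-I(x)<0$, (2.5) and convexity give $0<p\le Cx$. Hence $\dot p=p(1-a\beta+O(x))$.

If $a\beta=1$, then $\alpha=\tau$ and $\ell\sim x^2/(2\tau)$. By Lemma 2.3, $\ell-I=o(x^2)$. So $H(x,p)$ is within $o(x^2)$ of its minimum over $p$, and $p\sim x/\tau$. Consequently,

$$\dot p=-a\mu''(0)xp+\tfrac12a^2(\sigma^2)'(0)p^2+O(x^3)=-(\kappa+o(1))\,x^2/\tau^2. \tag{4.3}$$

Thus for small $x>0$ we have $\dot p<0$ in cases (a) and (b), and $\dot p>0$ in case (c). In particular, $0$ is isolated in $A$, and by (2.8) the small positive levels lie in a single basin. There $p=I'(x)$ is positive and tends to $0$ with $x$, while $I''=\dot p/\dot x$ has a constant sign. That sign must be positive, so $\dot x$ has the sign of $\dot p$. With (2.8), this proves all the statements about sources. Part (a) follows, since $\lambda=a\beta-1>0$.

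In case (b), we have $b=-\dot p/I''=\kappa x^2/\tau+O(x^3)$, by (4.3) and the smoothness of $b$. Also

$$H_{px}=-1-a\mu''(0)x+a^2(\sigma^2)'(0)\,x/\tau+O(x^2).$$

By (3.1), $W=\frac12-\frac12a\mu''(0)x+O(x^2)$. Therefore

$$\Phi(y,T)-\frac T2=\int_{\phi_T(y)}^y\frac{W(x)-\frac12}{b(x)}\,dx=\nu\log\frac{\phi_T(y)}y+\int_{\phi_T(y)}^yw(x)\,dx,$$

where $w$ is continuous for $x>0$ and bounded near $0$. Finally, $\frac d{dt}(1/\phi_t)=\kappa/\tau+O(\phi_t)$. For fixed $y$ this gives $\phi_T\sim\tau/(\kappa T)$. For small $y$ it gives $y/\phi_T=1+(\kappa/\tau+O(y))\,yT$. Now (4.1) and (4.2) follow from Theorem 3.1. ∎

When $\nu\ne0$, (4.2) shows that the classical factor $(n/2\pi\alpha)^{1/2}$ is correct for small $y$ precisely when $y=o(1/\log n)$.

For independent errors we can often treat every level at once. The following result contains (1.2).

**Corollary 4.1.** *Let (2.1)-(2.3) hold with independent errors. Suppose that, for some $x^*\ge0$, we have $a\mu'<1$ on $(0,x^*)$ and $a\mu'>1$ on $(x^*,\infty)$. In each of the following cases, $Pr(X_{n+1}\ge y)\sim C(y)\,\omega_ne^{-nI(y)}$ for every $y>0$, with $0<C(y)<\infty$.*

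*(i) If $x^*=0$ and $a\beta>1$, then $\omega_n=n^{-1/2}$.*

*(ii) If $x^*=0$, $a\beta=1$, and $\mu^{(j)}(0)\ne0$ for some $j\ge2$, then $\omega_n=(n\log n)^{-1/2}$.*

*(iii) If $x^*>0$ and $\mu''(x^*)>0$, then $\omega_n=n^{-(1+\lambda)/2}$, where $\lambda>0$ is given by (2.9) with $\gamma'=\mu''$. For normal errors, $\lambda(1+\lambda)=a^2\mu(x^*)\mu''(x^*)$.*

*Proof.* Condition (2.4) holds, $A\subset\{0,x^*\}$, and $\dot p=(1-m')p$. If $x^*=0$, its basin is $[0,\infty)$. If $x^*>0$, then $p$ is positive and increasing while $0<x<x^*$. So $0$ is not a source, and the basin of $x^*$ is $(0,\infty)$. Parts (i) and (iii) now follow from (3.4). For normal errors, $\hat pH_{pp}=a\mu$.

In case (ii) take the least such $j$. Then $b=(m'-1)I'/I''\sim cx^j$, so $\phi_T^{\,j-1}\sim1/((j-1)cT)$. Hence $(b/I')(\phi_T)\sim C/T$. Since $H_{px}=-m'$, (3.1) may be written

$$W(\phi_t)=\frac12+\frac12\,\frac d{dt}\log\frac{b(\phi_t)}{I'(\phi_t)}+\frac12(I''b^2)(\phi_t).$$

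The last term is integrable in $t$. So $\Phi(y,T)-\frac12T+\frac12\log T$ converges, and (3.3) applies. ∎

An anomalous power also occurs when $\mu$ is linear and the gain is efficient. The example in [18] has $a=1$, $\mu(x)=x$, $X_1=0$, and normal errors with

$$\sigma^2(x)=1+\frac{2x}{1+2x^2}.$$

Here $\dot p=p+H_x=\frac12(\sigma^2)'p^2$. For $p>0$ this is positive when $0<x<x^*=1/\sqrt2$ and negative when $x>x^*$. So (2.1)-(2.4) hold, and as in the last proof the basin of $x^*$ is $(0,\infty)$. At $x^*$ we have $H_{px}=-1$, and (2.9) gives $\lambda(1+\lambda)=\frac12(\sqrt2-1)$. Therefore, for every $y>0$,

$$Pr(X_{n+1}\ge y)\sim C(y)\,n^{-\theta}e^{-nI(y)},\qquad\theta=\frac{1+\sqrt{2\sqrt2-1}}4=0.588\ldots$$

## Section 5. Existence of the Exponent

We now drop the assumptions of Section 2. In Theorem 4.2 of [18], $\mu$ is measurable and differentiable at $0$, and $\gamma_1\le\mu(x)/x\le\gamma_2$ with $a\gamma_1\ge1$. The remaining hypotheses concern moments and moment generating functions. They hold whenever $X_1$ is constant and the errors are bounded and i.i.d. Woodroofe asked whether these hypotheses force the existence of

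$$\lim_{n\to\infty}n^{-1}\log Pr(X_{n+1}\le-\varepsilon). \tag{5.1}$$

**Theorem 5.1.** *Let $a=1$ and $X_1=\sqrt2$, and let the errors be i.i.d., equal to $\pm1$ with probability $\frac12$. There is a Borel function $\mu$, with $\mu(0)=0$, $\mu'(0)=1$ and $1\le\mu(x)/x\le3$, for which (5.1) fails to exist for every sufficiently small $\varepsilon>0$.*

*Proof.* We arrange that the state reveals the time. Let $N_1=4$ and $N_{i+1}=N_i^2$. If $N_i\le k<N_{i+1}$ with $i$ odd, put $\mu_k(x)=x(1+\min(|x|,1)^{1/4})$. For all other $k$, put $\mu_k(x)=x$.

The sets $Q_k=k\sqrt2+\mathbb Q$, $k\ge1$, are countable, dense and disjoint. For $x\in Q_k$ choose $\mu(x)$ so that

$$x-\frac{\mu(x)}k\in Q_{k+1},\qquad0\le\frac{\mu(x)-\mu_k(x)}x\le2^{-k}\min(|x|,|x|^{-1}).$$

Elsewhere let $\mu(x)=x$. Then $\mu$ has the stated properties. By induction $X_k\in Q_k$, so $|\mu(X_k)-\mu_k(X_k)|\le2^{-k}$. The process is uniformly bounded, because $|X_{k+1}|\le(1-1/k)|X_k|+1/k$ for $k\ge3$.

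Fix $0<\varepsilon<1$, and let $N=N_i$ and $n=N^2-1$. If $i$ is even, then $nX_{n+1}=-\sum_{k=N}^nZ_k+O(N)$. By Cramér's Theorem, the expression in (5.1) converges along these $n$ to a number of the form $-\frac12\varepsilon^2+O(\varepsilon^4)$.

Let $i$ be odd, and put $h=1+\sqrt\varepsilon$. If $N\le k\le n$ and $X_k\le-\varepsilon^2$, then

$$-X_{k+1}\le(1-h/k)(-X_k)+Z_k/k.$$

On the event $X_{n+1}\le-\varepsilon$, let $j\ge N$ be the least index such that $X_k\le-\varepsilon^2$ for $j\le k\le n+1$. Iteration gives

$$\varepsilon\le-X_j\prod_{k=j}^n\Big(1-\frac hk\Big)+\sum_{k=j}^nw_kZ_k,\qquad w_k=\frac1k\prod_{l=k+1}^n\Big(1-\frac hl\Big).$$

The first term on the right is at most $\varepsilon^2+O(1/N)$. For $j>N$ this is because the steps are $O(1/N)$, and for $j=N$ it is because the product is $O(1/N)$. Also $\sum_{k=N}^nw_k^2\le(1+o(1))/((2h-1)n)$.

Apply Hoeffding's Inequality for each of the at most $n$ values of $j$. Along these $n$, the upper limit of the expression in (5.1) is then at most

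$$-\tfrac12\varepsilon^2(1-\varepsilon)^2(1+2\sqrt\varepsilon).$$

For small $\varepsilon$ this is strictly less than the limit found for even $i$. ∎

By contrast, in the smooth case and for the gains of Theorem 3.2, $n^{-1}\log Pr(X_{n+1}\ge y)\to-I(y)$ for every $y>0$. The exceptional levels are filled in by monotonicity and the continuity of $I$.

Two comments on the scope of Sections 3 and 4 are in order. First, results for the lower tail follow on replacing $X_n$ by $-X_n$, provided that the reflected process satisfies (2.4). The example of [18] does not, so we have determined only its upper tail. Second, we have proved no exact asymptotics for basins which are not open, for discrete responses, or for bounded regression functions.
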